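# COMPACTNESS AND LIMIT THEOREMS FOR DISCOUNTED-COST CONTROL OF PARTIALLY OBSERVABLE SYSTEMS WITH TRANSITION DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequences of partially observable (PO) discounted control systems on a Borel state space, with costs bounded by a weight that satisfies a drift inequality. Suppose that, at each state, the transition densities form a relatively compact set in a weighted $L^1$ space. With no continuity or convergence of the data, and with arbitrary action-independent observation kernels, we construct a limiting PO system along a subsequence. It has an optimal stationary policy, the optimal costs converge to its optimal cost, and it yields nearly optimal policies for the original systems.

We then consider additive-noise systems
$$x_{t+1}=F_n(x_t,a_t)+\xi_t,\qquad y_t=G_n(x_t)+\eta_t,$$
with absolutely continuous state noise, an infinite compact action set, and dynamics continuous in the action. We give necessary and sufficient conditions for their optimal costs to converge to those of a given system $(F_\infty,G_\infty)$, for all bounded continuous costs and all discount factors. Pointwise convergence of $F_n$ and $G_n$ is not sufficient.

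**Keywords:** Partially observable control systems; discounted cost; compactness; random compact sets; convergence of experiments.

## 1 Introduction

This paper is about the behavior, as $n\to\infty$, of the partially observable (PO) control systems
$$x_{t+1}=F_n(x_t,a_t)+\xi_t,\qquad y_t=G_n(x_t)+\eta_t,\qquad t\in\mathbb N:=\{0,1,\dots\},\tag{1.1}$$
and of time-varying systems in which $n$ changes with $t$. The criterion is the $\alpha$-discounted cost. Hernández-Lerma and Romera [12] assumed that
$$F_n(x,a)\to F_\infty(x,a)\quad\text{and}\quad G_n(x)\to G_\infty(x)\qquad\forall x,a,\tag{1.2}$$
and studied the system
$$x_{t+1}=F_\infty(x_t,a_t)+\xi_t,\qquad y_t=G_\infty(x_t)+\eta_t.\tag{1.3}$$
Their limit theorem [12, Theorem 2.6] gives the Bellman equation and an optimal policy for (1.3). It requires continuous $F_n,G_n,F_\infty,G_\infty$ and bounded continuous densities for both noises. Unless the cost is bounded and continuous, the transition laws of the filters must also have a common finite majorant. The argument passes through convergence of the optimal costs, but Example 2.8 below shows that (1.2) does not imply this convergence. So one has to ask whether a limiting system exists at all, and when it is (1.3).

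Theorem 2.5 answers the first question for **general PO systems** on a Borel space. Besides the weighted growth conditions of [12], it assumes only that the transition densities at each state are relatively compact in a weighted $L^1$ norm. Every such sequence has a subsequence with an explicit limiting PO system, and that system has an optimal stationary policy. For (1.1) with bounded costs, it is enough that $\xi_t$ have a density and that $\sup_{n,a}|F_n(x,a)|<\infty$ for each $x$. The Borel functions $F_n,G_n$ need not converge or be continuous, and $\eta_t$ is arbitrary.

The second question is treated for **additive-noise systems** with compact action set, dynamics continuous in the action, and absolutely continuous state noise. If $\eta_t$ also has a density, and the boundedness and growth conditions of §2 hold, the subsequential limits under (1.2) are versions of (1.3) with an enlarged action set (Theorem 2.7). For an infinite action set, (1.3) gives the limiting optimal costs for all bounded continuous costs and all $\alpha$ *if and only if* $F_n(x,\cdot)\to F_\infty(x,\cdot)$ uniformly for each $x$ and the distributions of the posteriors converge (Theorem 2.9).

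For continuous $F_\infty$ and $G_\infty$, the existence of optimal policies is by now covered by the weak continuity theorems for filters in [8, 9, 14]. On convergence, the closest work is that of Kara and Yüksel [15]. For bounded costs and a fixed observation kernel, they prove that optimal costs converge in two cases. In the first, the transition laws converge in total variation, uniformly in the action. In the second, they converge weakly along all convergent state-action sequences, and the observation kernel is continuous in total variation. Observation kernels converging in total variation, or monotonically in the sense of garbling, are treated in [13, 19]. Demirci, Kara and Yüksel [7] perturb both kernels and obtain error bounds in terms of distances that are uniform in the state. In these results the limit model is given in advance and the conditions are sufficient. To our knowledge, the construction of a limit without any convergence hypothesis, and the necessary and sufficient conditions, are new.

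Our approach combines three known ideas. Describing an observation kernel by the distribution of its posterior comes from the theory of experiments [5, 17]; see also [10]. Artstein [1] compactified deterministic control problems with oscillating coefficients by means of measure-valued limits. Hausdorff limits of sets of distributions, and the word "profile", come from graph limit theory [3, 11], which has been applied to control on networks in [20]. Here a PO system is described by a *random* compact set of distributions, which records what the controller knows and can do after one observation.

The assumptions and theorems are stated in §2. The general theorem is proved in §3 and the additive-noise theorems in §4. Some comments are collected in §5.

## 2 General PO systems and their limits

We first fix notation and record the standard facts to be used.

**Remark 2.1.** (a) For a Borel space $\Omega$, the set $\mathbb P(\Omega)$ of probability measures carries the weak topology, and $m(b):=\int b\,dm$. Vector integrals are Bochner integrals. If $m_k\to m$ weakly and $b$ is a bounded continuous map into a separable Banach space, then $m_k(b)\to m(b)$ in norm. This follows from Skorokhod's representation and dominated convergence.

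(b) Let $\Gamma\subset\Omega\times A$ be a Borel subset of a product of Borel spaces, with nonempty sections $\Gamma_\omega$. Let $b$ be a Borel function on $\Gamma$ that is bounded below on each section. Then $\inf_{a\in\Gamma_\omega}b(\omega,a)$ is universally measurable, and for each $\varepsilon>0$ there is a universally measurable $\varepsilon$-minimizer [4, Propositions 7.47 and 7.50]. If the sections are compact and each $b(\omega,\cdot)$ is lower semicontinuous (l.s.c.), then the infimum is Borel and there is a Borel minimizer [6].

(c) The nonempty compact subsets of a Polish space form a Polish space under the Hausdorff metric. The compact subsets of a fixed compact set form a compact family [16, §4.F].

Throughout, $X$ is a Borel space, $w\ge1$ is a Borel function on $X$, and $\lambda\in\mathbb P(X)$ satisfies $\lambda(w)<\infty$. We give $X$ a Polish topology, with the same Borel sets, in which $w$ is continuous [16, §13]. Let $L$ be the separable Banach space with norm
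$$\|p\|:=\int_X|p|\,w\,d\lambda .$$
Let $L_+$ be its positive cone and $Z:=\{p\in L_+:\lambda(p)=1\}$. We use versions $p(x)\ge0$ that are jointly Borel in $(p,x)\in L_+\times X$.

Fix $C>0$, $\beta\ge1$ and $0<\alpha<1/\beta$, and put $D:=C/(1-\alpha\beta)$. We denote by $\mathcal U$ the set of nonnegative, concave, positively homogeneous, $D$-Lipschitz functions on $L_+$.

**The PO control problem.** A *PO system* $M$ consists of:

- Borel spaces $Y$ of observations and $A$ of actions;
- nonempty sets $A(y)\subset A$ of admissible actions, with Borel graph;
- a Borel transition law $P(dx'|x,a)$, observation kernel $Q(dy|x)$, and cost $c(x,a)$.

**Assumption 2.2.** *For all $(x,a)$, the measure $P(\cdot|x,a)$ has a density $z(x,a)\in Z$ with respect to $\lambda$, and*
$$0\le c(x,a)\le Cw(x),\qquad \|z(x,a)\|=\int w(x')P(dx'|x,a)\le\beta w(x).$$

The map $z:X\times A\to L$ is weakly Borel, hence Borel, since $L$ is separable.

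A *policy* $\pi$ chooses $a_t\in A(y_t)$ as a universally measurable function of $y_0,\dots,y_t$. If $x_0$ has density $p\in Z$, put
$$J(\pi,p):=\sum_{t\ge0}\alpha^tE\,c(x_t,a_t),\qquad W(p):=\inf_\pi J(\pi,p),$$
and extend $W$ to $L_+$ by positive homogeneity.

The *filter* $\varphi_t$ is the conditional law of $x_t$ given $y_0,\dots,y_t$. The *predictor* $p_t$ is its conditional density given $y_0,\dots,y_{t-1}$, with $p_0=p$. For $\varphi$ in $\mathbb P_w:=\{\varphi\in\mathbb P(X):\varphi(w)<\infty\}$, write
$$\widehat c(\varphi,a):=\varphi(c(\cdot,a)),\qquad \widehat z(\varphi,a):=\varphi(z(\cdot,a)).$$

**Sequences of systems.** Let $M_n$, $n\in\mathbb N$, be PO systems on $X$, whose data carry the index $n$. Their observation and action spaces may vary with $n$.

**Assumption 2.3.** *Each $M_n$ satisfies Assumption 2.2, and for each $x$ the set $\{z_n(x,a):n\in\mathbb N,\ a\in A_n\}$ is relatively compact in $L$.*

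For a sequence $\mathbf n=(n_0,n_1,\dots)$, let $J_{\mathbf n}$ and $W_{\mathbf n}$ refer to the time-varying system that uses the data of $M_{n_t}$ at time $t$. A constant sequence gives $M_n$ itself. A policy is *$\varepsilon$-greedy for* $u\in\mathcal U$ if, almost surely for each $t$, the action $a_t$ minimizes
$$\widehat c_{n_t}(\varphi_t,a)+\alpha u\big(\widehat z_{n_t}(\varphi_t,a)\big)\tag{2.1}$$
over $A_{n_t}(y_t)$ to within $\varepsilon$. Such policies exist for every $\varepsilon>0$, by Remark 2.1(b). Lemma 3.1 shows that $W\in\mathcal U$ under Assumption 2.2.

**Definition 2.4.** A system $M$ satisfying Assumption 2.2 is a *limit* of $\{M_n\}$ if there are functions $\delta_N$, tending to $0$ uniformly on compact subsets of $Z$, with the following property. Whenever $n_t\ge N$ for all $t$, and $\pi$ is $\varepsilon$-greedy for $W$,
$$|W_{\mathbf n}(p)-W(p)|\le\delta_N(p),\qquad J_{\mathbf n}(\pi,p)\le W(p)+\delta_N(p)+\frac{\varepsilon}{1-\alpha}.$$

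Thus a limit gives both the limiting optimal cost and asymptotically optimal policies.

**Profiles.** Consider the Polish space
$$\Theta:=\{(x,z,r)\in X\times Z\times\mathbb R:\ \|z\|\le\beta w(x),\ 0\le r\le Cw(x)\},$$
and let $\theta_n(x,a):=(x,z_n(x,a),c_n(x,a))\in\Theta$. Let $\mathcal K$ be the family of nonempty compact convex sets $K\subset\mathbb P(\Theta)$ whose members all have the same $X$-marginal, denoted by $m_K$. This family is closed in the Hausdorff metric, and $K\mapsto m_K$ is continuous.

Disintegrate
$$\lambda(dx)\,Q_n(dy|x)=q_n(dy)\,\lambda^n_y(dx).\tag{2.2}$$
Let $K^n_y$ be the closed convex hull of the laws of $\theta_n(\cdot,a)$ under $\lambda_y^n$, for $a\in A_n(y)$. The *profile* of $M_n$ is the law $\Lambda_n\in\mathbb P(\mathcal K)$ of $K^n_y$ under $q_n$. We show in §3 that it is well defined. By (2.2), every profile $\Lambda=\Lambda_n$ satisfies
$$\int_{\mathcal K}m_K\,\Lambda(dK)=\lambda.\tag{2.3}$$

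A limit should describe the dynamics as well as one particular cost, so we allow the cost to be changed. A *test* is a finite family $f=(f_1,\dots,f_k)$ of continuous functions on $\Theta$ with $0\le f_i(x,z,r)\le Cw(x)$. The system $M_n^f$ has the dynamics and observations of $M_n$, actions $(a,i)$, and cost $f_i(\theta_n(x,a))$. The one-element test $f=r$ gives back $M_n$.

For $\kappa\in\mathbb P(\Theta)$, let $\kappa(dz,dr|x)$ be a conditional law given $x$, jointly Borel in $(\kappa,x)$ [4, Proposition 7.27]. We may assume that it is carried by the $x$-section of $\Theta$ for every $x$. Indeed, on the exceptional Borel set we can use the point mass at $(z_0(x,a),0)$, for a fixed $a\in A_0$.

Given a test $f$ and $\Lambda\in\mathbb P(\mathcal K)$ satisfying (2.3), we define a PO system $M(\Lambda,f)$. Its observation space is $\mathcal K$, and its observation kernel is determined by
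$$\lambda(dx)\,Q(dK|x)=\Lambda(dK)\,m_K(dx).$$
After observing $K$, the controller chooses $\kappa\in K$ and $i\le k$. The transition density and the cost are
$$\int z\,\kappa(dz,dr|x)\qquad\text{and}\qquad\int f_i(x,z,r)\,\kappa(dz,dr|x).\tag{2.4}$$
This system satisfies Assumption 2.2 and does not depend on $\alpha$.

Our main result follows. In it, $pf_i$ and $pz$ denote the functions $p(x)f_i(x,z,r)$ and $p(x)z$ on $\Theta$.

**Theorem 2.5.** *Under Assumption 2.3, the following hold.*

(a) *Every subsequence of $\{\Lambda_n\}$ has a weakly convergent subsequence.*

(b) *If $\Lambda_n\to\Lambda$, then $\Lambda$ satisfies (2.3), and $M(\Lambda,f)$ is a limit of $\{M_n^f\}$ for every test $f$ and every $\alpha<1/\beta$. In particular, $M(\Lambda,r)$ is a limit of $\{M_n\}$.*

(c) *The optimal cost of $M(\Lambda,f)$ is the only solution in $\mathcal U$ of the Bellman equation*
$$W(p)=\int_{\mathcal K}\ \min_{\kappa\in K,\ i\le k}\big[\kappa(pf_i)+\alpha W(\kappa(pz))\big]\,\Lambda(dK).\tag{2.5}$$
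*There is a Borel map $\gamma^*$ such that the actions $\gamma^*(p_t,y_t)$ are optimal for every initial density in $Z$.*

(d) *Conversely, suppose that the optimal cost of $M_n^f$ at $p\equiv1$ converges for every bounded test $f$ and every $\alpha<1/\beta$. Then $\{\Lambda_n\}$ converges.*

**Example 2.6.** Let $M_n$ be the system (1.1), for $n\in\mathbb N\cup\{\infty\}$. Here $X=\mathbb R^{d_1}$, $Y=\mathbb R^{d_2}$ and $A(y)\equiv A$. The functions $F_n$, $G_n$ and the common cost $c$ are Borel. The noises are independent i.i.d. sequences, independent of $x_0$, with laws $\mu$ for $\xi_t$ and $\nu$ for $\eta_t$. We take $w$ continuous and $\lambda$ equivalent to Lebesgue measure, and put $\overline w(v):=Ew(v+\xi_0)$.

**Hypothesis A.** *$\mu$ is absolutely continuous.*

**Hypothesis B.** *$0\le c(x,a)\le Cw(x)$ and $\overline w(F_n(x,a))\le\beta w(x)$ for all $x,a$ and all finite $n$.*

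**Hypothesis C.** *$\overline w$ is finite and continuous.*

Hypothesis B is the growth condition of [12], written for point masses. Given B, dominated convergence shows that C holds for $w=(1+|x|)^k$ and for $w=e^{k|x|}$, $k\ge0$.

Let $\zeta(v)$ be the $\lambda$-density of $v+\xi_0$, so that $z_n=\zeta\circ F_n$. By continuity of translations in $L^1$, the map $\zeta$ is continuous into $L^1(\lambda)$. Under C it is continuous into $L$, by Scheffé's lemma. Hence Assumption 2.3 follows from A, B, C and
$$\sup_{n,a}|F_n(x,a)|<\infty\qquad\forall x.\tag{2.6}$$

For instance, let $s_n(x):=1$ if $\sin nx\ge0$, and $s_n(x):=-1$ otherwise. Consider
$$x_{t+1}=s_n(x_t)+a_t+\xi_t,\qquad y_t=s_n(x_t),\qquad a_t\in\{-1,1\},$$
with a bounded continuous cost $c(x)\ge0$. Neither equation has a pointwise limit. By the Riemann–Lebesgue lemma, however, $q_n(\{s\})\to1/2$ and $\lambda_s^n\to\lambda$ for $s=\pm1$, so the profiles converge. In the limit the observation is a fair coin $s$, independent of the state, and the available drifts are $0$, $2s$ and their mixtures. This is why admissible actions are allowed to depend on the observation.

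**The limiting additive-noise system.** For the remaining results we add:

**Hypothesis D.** *$A$ is a compact metric space, and $F_n(x,\cdot)$ is continuous for all $x$ and all $n\le\infty$.*

Let $V_n(\varphi)$ be the optimal cost when the filter starts at $\varphi_0=\varphi\in\mathbb P_w$, that is, when $x_0$ has law $\varphi$ and $y_0$ is not used. This is the function studied in [12]. After the first action, the remaining problem has initial density $\widehat z_n(\varphi,a_0)$. Therefore
$$V_n(\varphi)=\inf_{a\in A}\big[\widehat c(\varphi,a)+\alpha W_n(\widehat z_n(\varphi,a))\big].\tag{2.7}$$
Let $\widehat P_\infty(\cdot|\varphi,a)$ be the transition law of the filter of (1.3).

Let $B_n\subset\mathbb P(\Theta)$ be the closure of the set of laws of $\theta_n(\cdot,a)$ under $\lambda$, for $a\in A$. For a compact set $B\subset\mathbb P(\Theta)$ of measures with $X$-marginal $\lambda$, let $M(B)$ be the system with action set $B$, data (2.4) with $f=r$, and observations $y_t=G_\infty(x_t)+\eta_t$. Finally, consider the condition
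$$\sup_{a\in A}|F_n(x,a)-F_\infty(x,a)|\to0\qquad\forall x,\tag{2.8}$$
which implies (2.6) under D.

**Theorem 2.7.** *Assume (1.2) and Hypotheses A, B and D.*

(a) *Let $c(x,\cdot)$ be l.s.c. for each $x$. Then $V_\infty$ is the only Borel function on $\mathbb P_w$, bounded in absolute value by a multiple of $\varphi(w)$, that satisfies*
$$V(\varphi)=\min_{a\in A}\Big[\widehat c(\varphi,a)+\alpha\int V\,d\widehat P_\infty(\cdot|\varphi,a)\Big].\tag{2.9}$$
*There is a Borel minimizer $\gamma^*$, and $a_t=\gamma^*(\varphi_t)$ is optimal for (1.3). If $F_\infty$ is continuous and $c$ is l.s.c., then $V_\infty$ is l.s.c.*

(b) *Let $c$ be Borel, let $\nu$ be absolutely continuous, and assume C and (2.6). Then $\{B_n\}$ is relatively compact in the Hausdorff metric. If $B_n\to B$ along a subsequence, then $B\supset B_\infty$, and $M(B)$ is a limit of the corresponding systems and has an optimal policy. Consequently, $\limsup_n W_n\le W_\infty$.*

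(c) *If (2.8) holds in addition to the conditions of (b), then (1.3) is a limit of $\{M_n\}$, and $V_n\to V_\infty$ pointwise on $\mathbb P_w$.*

Part (a) recovers the conclusion of [12, Theorem 2.6] on $\mathbb P_w$, with no majorant and no condition on $\nu$. For a fixed observation kernel and bounded costs continuous in $a$, the convergence of optimal costs in (c) is due to [15, Theorem 2.5]. The inequality in (b) can be strict.

**Example 2.8.** Take $d_1=d_2=1$, $A=[0,1]$, standard Gaussian noises, $G_n=0$, and
$$F_n(x,a)=\max\{0,\,1-|na-1|\},\qquad c(x,a)=1-e^{-(x-1)^2}.$$
Then (1.2) holds with $F_\infty=0$, and all the hypotheses of [12, Theorem 2.6] are met. We have $Ec(v+\xi_0,a)=1-3^{-1/2}e^{-(v-1)^2/3}$, and the action $1/n$ produces the drift $v=1$. Hence
$$V_\infty-V_n=W_\infty-W_n=\frac{\alpha}{1-\alpha}\cdot\frac{1-e^{-1/3}}{\sqrt3}>0\qquad\forall n\ge1,$$
for all initial distributions. So the convergence asserted in display (4.3) of [12] fails, although the statement of the theorem there remains true. The limit $M(B)$ has every drift in $[0,1]$ available.

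We now drop (1.2). Let $\sigma_n\in\mathbb P(\mathbb P(X))$ be the law of the posterior $\lambda^n_y$ under $q_n$, and consider the condition
$$\sigma_n\to\sigma_\infty\quad\text{weakly}.\tag{2.10}$$
We say that *all optimal costs converge* if $V_n\to V_\infty$ and $W_n\to W_\infty$ pointwise for every bounded continuous $c\ge0$ and every $\alpha\in(0,1)$. In this definition $w\equiv1$ and $\beta=1$.

**Theorem 2.9.** (a) *Assume Hypotheses A–D, (2.8) and (2.10), and let $c(x,\cdot)$ be continuous for each $x$. Then, for any $\nu$, the system (1.3) is a limit of $\{M_n\}$, and $V_n\to V_\infty$ pointwise on $\mathbb P_w$.*

(b) *Assume Hypotheses A and D, with an infinite action set. Then all optimal costs converge if and only if (2.8) and (2.10) hold.*

(c) *Let the action set be an infinite compact metric space, and suppose that $\mu$ or $\nu$ is not absolutely continuous. Then there are continuous $F_n,G_n$ satisfying (1.2) and (2.8), with $F_\infty=0$ and $G_\infty=0$, for which not all optimal costs converge.*

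By (c), the conditions on the two noises in Theorem 2.7(c) cannot be weakened.

## 3 Proof of Theorem 2.5

We first reduce Definition 2.4 to the convergence of Bellman operators, and then express those operators through profiles.

For a system satisfying Assumption 2.2, with $q$ and $\lambda_y$ as in (2.2), define
$$Tu(p):=\int_Y\inf_{a\in A(y)}\Big[\lambda_y\big(p\,c(\cdot,a)\big)+\alpha u\big(\lambda_y(p\,z(\cdot,a))\big)\Big]q(dy)\tag{3.1}$$
for $u\in\mathcal U$ and $p\in L_+$. Note that
$$\int\lambda_y(|p|w)\,q(dy)=\|p\|\qquad\forall p\in L.\tag{3.2}$$
So the integrand in (3.1) is defined for almost all $y$, and $Tu(p)$ does not depend on the version of $p$.

The first lemma uses two classical devices: concavity of the optimal cost [2] and discrepancy functions [18].

**Lemma 3.1.** (a) *Consider a time-varying system whose components satisfy Assumption 2.2. Fix $u\in\mathcal U$ and a policy $\pi$, and let $\Delta_t\ge0$ be the excess of (2.1) at $a_t$ over its infimum. Then*
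$$J_{\mathbf n}(\pi,p)=u(p)+\sum_{t\ge0}\alpha^tE\big[(T_{n_t}u-u)(p_t)+\Delta_t\big].\tag{3.3}$$

(b) *$T$ maps $\mathcal U$ into itself, and $W$ is its only fixed point there. Every policy that is $0$-greedy for $W$ is optimal.*

**Proof.** (a) We omit the index $n_t$. Given $y_0,\dots,y_{t-1}$, the pair $(x_t,y_t)$ has law $p_t(x)\lambda_y(dx)q(dy)$. Thus $y_t$ has conditional law $\lambda_y(p_t)q(dy)$ and, almost surely,
$$\varphi_t(dx)=\frac{p_t(x)\lambda_{y_t}(dx)}{\lambda_{y_t}(p_t)},\qquad p_{t+1}=\widehat z(\varphi_t,a_t).\tag{3.4}$$
By (3.2) and Assumption 2.2, $E\|p_t\|\le\beta^t\|p\|$. Since $u$ is homogeneous, the denominator in (3.4) cancels when we integrate over $y_t$. This gives
$$E\big[c(x_t,a_t)+\alpha u(p_{t+1})\big]=E\big[Tu(p_t)+\Delta_t\big].$$
Multiply by $\alpha^t$ and sum. All the series converge absolutely because $\alpha\beta<1$, and (3.3) follows.

(b) Nonnegativity, concavity and homogeneity pass from $u$ to $Tu$. Replacing $p$ by $p'$ changes the bracket in (3.1) by at most
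$$(C+\alpha\beta D)\,\lambda_y(|p-p'|w)=D\,\lambda_y(|p-p'|w).$$
Hence $Tu\in\mathcal U$, by (3.2). Similarly, $T$ is a contraction of modulus $\alpha\beta$ for the complete metric $\sup_{p\ne0}|u(p)-u'(p)|/\|p\|$ on $\mathcal U$.

For its fixed point $u$, (3.3) reads $J(\pi,p)=u(p)+\sum_t\alpha^tE\Delta_t$. Since $\varepsilon$-greedy policies exist for all $\varepsilon>0$, we get $W=u$. The last assertion follows from the same formula. ∎

**Lemma 3.2.** *Under Assumption 2.3 there are compact sets $X_j\subset X$ and $Z_j\subset Z$, $j\ge1$, such that $\lambda(X\setminus X_j)\le4^{-j}$ and $z_n(x,a)\in Z_j$ for all $x\in X_j$ and all $n,a$.*

**Proof.** Let $\{z^i\}$ be dense in $Z$, and put
$$d_k(x):=\sup_{n,a}\ \min_{i\le k}\|z_n(x,a)-z^i\|.$$
These functions are universally measurable by Remark 2.1(b), and they decrease to $0$ by Assumption 2.3. By Egorov's theorem and inner regularity, $d_k\to0$ uniformly on a compact set $X_j$ with $\lambda(X\setminus X_j)\le4^{-j}$. The set of all $z_n(x,a)$ with $x\in X_j$ is then totally bounded. Take $Z_j$ to be its closure. ∎

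**Lemma 3.3.** *Let Assumption 2.3 hold, and let $M$ satisfy Assumption 2.2. If $T_nW\to W$ pointwise on $L_+$, then $M$ is a limit of $\{M_n\}$.*

**Proof.** Let $\mathrm{Lip}(\ell)$ be the set of nonnegative, positively homogeneous, $\ell$-Lipschitz functions on $L_+$. In this set, convergence on a dense subset implies uniform convergence on compact sets. Define
$$Su(p):=\sup_n\int\sup_{a\in A_n}u\big(\lambda^n_y(p\,z_n(\cdot,a))\big)\,q_n(dy).$$
By (3.2), $S$ maps $\mathrm{Lip}(\ell)$ into $\mathrm{Lip}(\beta\ell)$. By (3.4) and homogeneity, $Eu(p_{t+1})\le E\,Su(p_t)$. Hence, for every $\mathbf n$ and every policy,
$$Eu(p_t)\le S^tu(p).\tag{3.5}$$

We claim that if $u_N\in\mathrm{Lip}(\ell)$ and $u_N\to0$ pointwise, then $Su_N\to0$ pointwise. It suffices to consider $p$ with $0\le p\le kI_{X_j}$ for some $k$ and $j$, since such functions are dense in $L_+$. For such $p$, all the vectors $\lambda_y^n(p\,z_n(\cdot,a))$ lie in
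$$k\cdot\overline{\mathrm{co}}\,(Z_j\cup\{0\}).$$
This set is compact by Mazur's theorem, so $u_N\to0$ uniformly on it. The claim follows.

Now take $u_N:=\sup_{n\ge N}|T_nW-W|\in\mathrm{Lip}(2D)$, and put
$$\delta_N:=\sum_{t\ge0}\alpha^tS^tu_N\in\mathrm{Lip}\big(2D/(1-\alpha\beta)\big).$$
By the claim and dominated convergence, $\delta_N\to0$ pointwise, and so uniformly on compact sets. If all $n_t\ge N$, then (3.3) with $u=W$ and (3.5) give
$$\Big|J_{\mathbf n}(\pi,p)-W(p)-\sum_t\alpha^tE\Delta_t\Big|\le\delta_N(p)\qquad\forall\pi .$$
The sum is nonnegative, and it is at most $\varepsilon/(1-\alpha)$ for an $\varepsilon$-greedy policy. Both inequalities in Definition 2.4 follow. ∎

Next, fix a test $f$ and $u\in\mathcal U$. For a Borel function $p\ge0$ on $X$ and $\kappa\in\mathbb P(\Theta)$ with $\kappa(pw)<\infty$, put
$$\Psi_p(\kappa):=\min_i\kappa(pf_i)+\alpha u(\kappa(pz)).$$

**Lemma 3.4.** *The function $\Psi_p$ is concave, and*
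$$|\Psi_p(\kappa)-\Psi_{p'}(\kappa)|\le D\,\kappa(|p-p'|w).\tag{3.6}$$
*If $pw\in C_b(X)$, then $\Psi_p$ is bounded and continuous on $\mathbb P(\Theta)$. If $m\in\mathbb P(X)$ and $m(pw)<\infty$, then $\Psi_p$ is continuous on the set of measures with $X$-marginal $m$.*

**Proof.** Concavity follows from that of $u$, and (3.6) from $C+\alpha\beta D=D$. If $pw\in C_b(X)$, then $pf_i$ and $pz$ are bounded and continuous on $\Theta$, so Remark 2.1(a) applies.

For the last assertion, approximate $pw$ in $L^1(m)$ by nonnegative functions $p'w\in C_b(X)$. By (3.6), $\Psi_{p'}\to\Psi_p$ uniformly on the set in question. ∎

**Lemma 3.5.** *Let $\Omega$ be Polish, and let $\mathcal C$ be the space of nonempty compact convex subsets of $\mathbb P(\Omega)$. The functions*
$$K\mapsto h_K(b):=\min_{\kappa\in K}\kappa(b),\qquad b\in C_b(\Omega),$$
*generate the Borel $\sigma$-algebra of $\mathcal C$. Moreover, a measure $\Lambda\in\mathbb P(\mathcal C)$ is determined by the numbers*
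$$R(\Lambda,b):=\int\min_{i\le k}h_K(b_i)\,\Lambda(dK),$$
*where $b=(b_1,\dots,b_k)$ ranges over the finite families of continuous functions with values in $[0,C]$.*

**Proof.** The functions $K\mapsto h_K(b)$ are continuous, and they separate the points of $\mathcal C$ by the Hahn–Banach theorem. The complement of the diagonal in $\mathcal C\times\mathcal C$ is Lindelöf, so countably many of them already separate points. These define a continuous injection of the Polish space $\mathcal C$ into $\mathbb R^{\mathbb N}$. Such a map is a Borel isomorphism onto its image [16, §15.A], which proves the first assertion.

Applying a common increasing affine map to the $b_i$, we see that the given numbers determine $R(\Lambda,b)$ for every finite family in $C_b(\Omega)$. Let $\rho(K):=\min_i(h_K(b_i)-t_i)$, with real $t_i$. For each $s\ge0$, the integral of $\min\{\rho,s\}$ is of the form $R(\Lambda,b')$. Also,
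$$\frac{\min\{\rho,s\}-\min\{\rho,0\}}{s}\to I_{\{\rho>0\}}\qquad\text{boundedly as }s\downarrow0 .$$
So the measures of the sets $\{K:h_K(b_i)>t_i\ \forall i\}$ are determined. These sets form a generating $\pi$-system. ∎

We can now prove the four parts of the theorem.

**Proof of (a).** The sets $\Theta_j:=\Theta\cap(X_j\times Z_j\times\mathbb R)$ are compact, since $w$ is bounded on $X_j$. By Prokhorov's theorem, the closed convex sets
$$H_k:=\{\kappa\in\mathbb P(\Theta):\ \kappa(\Theta\setminus\Theta_j)\le2^{-j}\ \ \forall j\ge k\}$$
are compact. Markov's inequality and (2.2) give
$$q_n\{y:\lambda^n_y(X\setminus X_j)>2^{-j}\}\le2^{-j}.$$
Hence $K_y^n\subset H_k$ outside a Borel set of $q_n$-measure at most $2^{1-k}$.

In particular, for almost all $y$ we have $K^n_y\in\mathcal K$, with marginal $\lambda^n_y$. For these $y$ and for $b\in C_b(\Theta)$,
$$h_{K^n_y}(b)=\inf_{a\in A_n(y)}\lambda_y^n\big(b(\theta_n(\cdot,a))\big).$$
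The right side is universally measurable in $y$. By Lemma 3.5, $\Lambda_n$ is well defined.

Finally, $\{K\in\mathcal K:K\subset H_k\}$ is compact and has $\Lambda_n$-measure at least $1-2^{1-k}$ for every $n$. So $\{\Lambda_n\}$ is tight. ∎

**Proof of (b).** Relation (2.3) passes to the limit, because $K\mapsto m_K(b)$ is bounded and continuous for $b\in C_b(X)$.

Let $T_n^f$ and $T$ be the operators (3.1) of $M_n^f$ and $M(\Lambda,f)$. The infimum of a continuous concave function over a set equals its infimum over the closed convex hull. So Lemma 3.4 gives
$$T_n^fu(p)=\int\min_{\kappa\in K}\Psi_p(\kappa)\,\Lambda_n(dK).\tag{3.7}$$
For $M(\Lambda,f)$, the disintegration (2.2) is $q=\Lambda$ and $\lambda_K=m_K$. Together with (2.4), this gives
$$Tu(p)=\int\min_{\kappa\in K}\Psi_p(\kappa)\,\Lambda(dK).\tag{3.8}$$

If $pw\in C_b(X)$, the common integrand is bounded and continuous on $\mathcal K$, and so $T^f_nu(p)\to Tu(p)$. Such $p$ are dense in $L_+$, and $T_n^fu$ and $Tu$ are $D$-Lipschitz. Hence $T_n^fu\to Tu$ pointwise, for every $u\in\mathcal U$.

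Take $u$ to be the optimal cost $W=TW$ of $M(\Lambda,f)$. The sequence $\{M_n^f\}$ satisfies Assumption 2.3, so Lemma 3.3 applies. ∎

**Proof of (c).** The assertion on (2.5) is Lemma 3.1(b) combined with (3.8).

Consider the Borel set of pairs $(p,K)$ with $m_K(pw)<\infty$, which contains $(p_t,y_t)$ almost surely. There the bracket in (2.5) is jointly Borel. It is continuous on the compact set $K\times\{1,\dots,k\}$, by Lemma 3.4 applied to each $f_i$. Remark 2.1(b) gives a Borel minimizer $\gamma^*(p,K)$, which we extend to the other pairs by any admissible Borel selection.

By (3.4), the bracket at $(p_t,y_t)$ equals (2.1), with $u=W$, multiplied by $m_{y_t}(p_t)>0$. The resulting policy is therefore $0$-greedy for $W$, and hence optimal. ∎

**Proof of (d).** For a bounded test $f$, the number $R(\Lambda_n,f)$ is the optimal first-stage cost of $M_n^f$ at $p\equiv1$. Hence the optimal cost $W_n^f$ satisfies
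$$|W_n^f(1)-R(\Lambda_n,f)|\le\frac{\alpha}{1-\alpha}\max_i\sup f_i .\tag{3.9}$$
Since $\alpha$ can be arbitrarily small, $R(\Lambda_n,f)$ converges. As $R(\cdot,f)$ is weakly continuous, Lemma 3.5 shows that $\{\Lambda_n\}$ has at most one limit point. By (a), it converges. ∎

## 4 Proofs of Theorems 2.7 and 2.9

We begin with two observations. First, if $F_n\to F_\infty$ pointwise, Fatou's lemma extends Hypothesis B to $n=\infty$. So under A and B, the system (1.3) satisfies Assumption 2.2. The second observation passes from $W_n$ to $V_n$.

**Lemma 4.1.** *Assume A–D and (2.8). Then*
$$\omega_n(x):=\sup_a\|z_n(x,a)-z_\infty(x,a)\|\to0\qquad\forall x.\tag{4.1}$$
*If, moreover, (1.3) is a limit of $\{M_n\}$, then $V_n\to V_\infty$ pointwise on $\mathbb P_w$.*

**Proof.** Relation (4.1) holds because $\zeta$ is uniformly continuous on bounded sets. By (2.7),
$$|V_n(\varphi)-V_\infty(\varphi)|\le D\,\varphi(\omega_n)+\sup_a|W_n-W_\infty|\big(\widehat z_\infty(\varphi,a)\big).$$
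The first term tends to $0$ by dominated convergence, since $\omega_n\le2\beta w$. Also by dominated convergence, $\widehat z_\infty(\varphi,\cdot)$ is continuous from $A$ into $Z$. Its range is compact, so the second term tends to $0$. ∎

**Proof of Theorem 2.7(a).** The function $W_\infty\in\mathcal U$ is superadditive and nonnegative, hence monotone. Let $p^k,p\in L_+$, with $p^k\to p$ in the unweighted space $L^1(\lambda)$. Then $\min\{p^k,p\}\to p$ in $L$, by dominated convergence. Therefore
$$\liminf_k W_\infty(p^k)\ge\lim_k W_\infty(\min\{p^k,p\})=W_\infty(p).\tag{4.2}$$

By Hypothesis D, $\widehat z_\infty(\varphi,\cdot)$ is continuous into $L^1(\lambda)$. By Fatou's lemma, $\widehat c(\varphi,\cdot)$ is l.s.c. So (4.2) shows that the bracket in (2.7), for $n=\infty$, is l.s.c. in $a$. It is also jointly Borel. By Remark 2.1(b), $V_\infty$ is Borel and there is a Borel minimizer $\gamma^*$. The policy $a_t=\gamma^*(\varphi_t)$ is optimal by (2.7) and Lemma 3.1(b). Clearly $0\le V_\infty(\varphi)\le D\varphi(w)$.

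By (3.4), the identity $W_\infty=T_\infty W_\infty$ gives
$$W_\infty(\widehat z_\infty(\varphi,a))=\int V_\infty\,d\widehat P_\infty(\cdot|\varphi,a),$$
and (2.9) follows. Moreover,
$$\int\varphi'(w)\,\widehat P_\infty(d\varphi'|\varphi,a)=\|\widehat z_\infty(\varphi,a)\|\le\beta\varphi(w).$$
Hence, for two solutions $V,V'$ in the stated class, the finite number $\sup_\varphi|V-V'|(\varphi)/\varphi(w)$ is at most $\alpha\beta$ times itself. This proves uniqueness.

If $F_\infty$ is continuous, Remark 2.1(a), applied to the measures $\varphi\otimes\delta_a$, shows that $\widehat z_\infty$ is jointly continuous into $L^1(\lambda)$. If $c$ is l.s.c., so is $\widehat c$. The bracket in (2.7) is then jointly l.s.c., and so is its minimum over the compact set $A$. ∎

**Proof of Theorem 2.7(b).** Assumption 2.3 holds by Example 2.6. By Lemma 3.2, every $B_n$ lies in the compact set $H_1$ of §3. Thus $\{B_n\}$ is relatively compact.

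Relabel a subsequence so that $B_n\to B$. For each $a$, we have $\theta_n(\cdot,a)\to\theta_\infty(\cdot,a)$ pointwise, so the corresponding laws converge. Hence $B\supset B_\infty$.

Let $g$ be the density of $\nu$, and put $g^n_y(x):=g(y-G_n(x))$. Then $q_n(dy)=\lambda(g_y^n)\,dy$ and $\lambda^n_y=g_y^n\lambda/\lambda(g^n_y)$. Homogeneity and Lemma 3.4, with $f=r$, give
$$T_nu(p)=\int_Y\min_{\kappa\in B_n}\Psi_{pg^n_y}(\kappa)\,dy .$$
The operator $T^B$ of $M(B)$ is given by the same formula with $B$ and $g_y^\infty$. By (3.6), replacing $g^n_y$ by $g_y^\infty$ changes the integral by at most
$$D\int_X p(x)w(x)\int_Y|g(y-G_n(x))-g(y-G_\infty(x))|\,dy\,\lambda(dx).$$
This tends to $0$, by continuity of translations and dominated convergence.

For almost every $y$, the function $\Psi_{pg_y^\infty}$ is continuous on the measures with $X$-marginal $\lambda$. Its minimum over $B_n$ therefore tends to its minimum over $B$. These minima are bounded by $D\lambda(pg^\infty_yw)$, which is integrable in $y$. We conclude that $T_nu\to T^Bu$ pointwise for every $u\in\mathcal U$. By Lemma 3.3, $M(B)$ is a limit.

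The same continuity and Remark 2.1(b) give a minimizer over $B$ that is Borel in $(p,y)$. With $u$ equal to the optimal cost of $M(B)$, it defines a $0$-greedy, hence optimal, policy.

Finally, $B\supset B_\infty$ implies $T^B\le T_\infty$. Iterating these monotone operators from $0$ shows that the optimal cost of $M(B)$ is at most $W_\infty$. Every subsequence has a further subsequence of the kind considered, so $\limsup_n W_n\le W_\infty$. ∎

**Proof of Theorem 2.7(c).** Let $B$ be a limit point of $\{B_n\}$, and let $\kappa\in B$. Along a subsequence, $\kappa$ is the limit of the laws of $\theta_n(\cdot,a_n)$ for some $a_n\in A$. By (4.1), it is also the limit of the laws of $\theta_\infty(\cdot,a_n)$. Thus $\kappa\in B_\infty$, and so $B_n\to B_\infty$. Since $T^{B_\infty}=T_\infty$, the preceding proof gives $T_nW_\infty\to W_\infty$. Now apply Lemmas 3.3 and 4.1. ∎

**Proof of Theorem 2.9(a).** Assumption 2.3 holds with $n=\infty$ included, so $\Lambda_\infty$ is defined. We show that $\Lambda_n\to\Lambda_\infty$.

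Fix a bounded test $f=(f_1,\dots,f_k)$. For a bounded Borel map $\Phi$ from $X$ into the separable Banach space $C(A\times\{1,\dots,k\})$, put
$$\rho_n(\Phi):=\int\min_{a,i}\,m(\Phi)(a,i)\ \sigma_n(dm).$$
Since $\sigma_n$ has barycenter $\lambda$,
$$|\rho_n(\Phi)-\rho_n(\Phi')|\le\int\|\Phi(x)-\Phi'(x)\|_\infty\,\lambda(dx)\qquad\forall n\le\infty.\tag{4.3}$$
If $\Phi$ is continuous, then $\rho_n(\Phi)\to\rho_\infty(\Phi)$, by (2.10) and Remark 2.1(a). Bounded continuous maps are dense in the Bochner space $L^1(\lambda)$. So (4.3) extends this convergence to every bounded Borel $\Phi$.

Now let $\Phi_n(x)(a,i):=f_i(\theta_n(x,a))$. These maps are uniformly bounded. By (4.1) and the uniform continuity of $f_i$ on compact sets, $\Phi_n(x)\to\Phi_\infty(x)$ for each $x$. Using (4.3) again,
$$R(\Lambda_n,f)=\rho_n(\Phi_n)\to\rho_\infty(\Phi_\infty)=R(\Lambda_\infty,f).$$
Theorem 2.5(a) and Lemma 3.5 now give $\Lambda_n\to\Lambda_\infty$.

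Formula (3.7) also holds for $n=\infty$, so the proof of Theorem 2.5(b) yields $T_nW_\infty\to W_\infty$. Apply Lemmas 3.3 and 4.1. ∎

For the last two proofs, fix a continuous, strictly decreasing function $\chi:\mathbb R\to(0,1)$. Given a unit vector $e\in\mathbb R^{d_1}$, put $\overline\chi(s):=E\chi(s+e\cdot\xi_0)$. This function is also continuous and strictly decreasing.

**Proof of Theorem 2.9(b).** Sufficiency is part (a) with $w\equiv1$. For necessity, assume that all optimal costs converge.

Suppose that (2.8) fails at $x$. By Hypothesis D, there are a unit vector $e$, a number $\varepsilon>0$ and, along a subsequence, actions $a_n\to\bar a$ such that
$$e\cdot F_n(x,a_n)\ge s+\varepsilon,\qquad\text{where }s:=e\cdot F_\infty(x,\bar a).$$
Take $c(x',a):=d_A(a,\bar a)+\chi(e\cdot x')$, where $d_A$ is the metric of $A$. Using $a_n$ at time $0$ and $\bar a$ afterwards, we get
$$V_n(\delta_x)\le\chi(e\cdot x)+d_A(a_n,\bar a)+\alpha\overline\chi(s+\varepsilon)+\frac{\alpha^2}{1-\alpha}.$$
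On the other hand,
$$V_\infty(\delta_x)\ge\chi(e\cdot x)+\min_a\big[d_A(a,\bar a)+\alpha\overline\chi(e\cdot F_\infty(x,a))\big].$$
Any minimizer lies within distance $\alpha$ of $\bar a$. So the minimum is at least $\alpha\overline\chi(s)-o(\alpha)$ as $\alpha\downarrow0$. Since $\overline\chi(s+\varepsilon)<\overline\chi(s)$, this contradicts $V_n(\delta_x)\to V_\infty(\delta_x)$ for small $\alpha$. Hence (2.8) holds.

To prove (2.10), let $b_1,\dots,b_k\in C_b(X)$ be nonnegative. Choose distinct points $a^1,\dots,a^k\in A$ and a continuous partition of unity $\{\psi_i\}$ on $A$ with $\psi_i(a^i)=1$. For the cost $c(x,a):=\sum_i\psi_i(a)b_i(x)$, the optimal first-stage cost at $p\equiv1$ is
$$\int\min_i m(b_i)\,\sigma_n(dm).$$
Letting $\alpha\downarrow0$ as in (3.9), we see that this integral converges to the one for $\sigma_\infty$.

The measures $\sigma_n$ have the common barycenter $\lambda$. They are therefore tight, by Markov's inequality as in the proof of Theorem 2.5(a). Lemma 3.5, applied to the one-point sets $K=\{m\}\subset\mathbb P(X)$, shows that every limit point is $\sigma_\infty$. ∎

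**Proof of Theorem 2.9(c).** Suppose first that $\mu$ is not absolutely continuous. Choose a compact Lebesgue-null set $\Sigma$ with $\mu(\Sigma)=2\varepsilon>0$. By Fubini's theorem, $\mathrm{Prob}(\tau+\xi_0\in\Sigma)=0$ for almost every $\tau$. Choose such points $\tau_n\to0$.

On the event $\{\xi_0\in\Sigma\}$ we have $0<\mathrm{dist}(\tau_n+\xi_0,\Sigma)\le|\tau_n|$ almost surely. So there are numbers $r_n>0$ with
$$\mathrm{Prob}\big(r_n\le\mathrm{dist}(\tau_n+\xi_0,\Sigma)\le|\tau_n|\big)\ge\varepsilon .$$
Let $\psi_n:X\to[0,1]$ be continuous, equal to $1$ where $r_n\le\mathrm{dist}(x,\Sigma)\le|\tau_n|$, and equal to $0$ on $\Sigma$ and where $\mathrm{dist}(x,\Sigma)\ge2|\tau_n|$. Then $\psi_n\to0$ pointwise. For a unit vector $e$, take
$$F_n(x,a):=\tau_n+\psi_n(x)e,\qquad G_n:=0,\qquad c(x,a):=\chi(e\cdot x).$$
Conditions (1.2) and (2.8) hold.

Start the system at $x\in\Sigma$, so that $x_1=\tau_n+\xi_0$. For $t\ge1$, the expected cost at time $t$ is
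$$E\,\overline\chi\big(e\cdot\tau_n+\psi_n(x_{t-1})\big)\le\overline\chi(e\cdot\tau_n),$$
whereas in (1.3) it is $\overline\chi(0)$. Since $\psi_n(x_1)=1$ with probability at least $\varepsilon$,
$$\limsup_nV_n(\delta_x)\le V_\infty(\delta_x)-\alpha^2\varepsilon\,[\overline\chi(0)-\overline\chi(1)]<V_\infty(\delta_x).$$

Now suppose that $\mu$ is absolutely continuous and $\nu$ is not. Let $\nu_\tau$ be the law of $\tau+\eta_0$. If $\|\nu_\tau-\nu\|_{TV}\to0$ as $\tau\to0$, then $\nu$ is the total variation limit of its convolutions with uniform laws on small balls, and so it is absolutely continuous. Hence there are $\tau_n\to0$ and $\varepsilon>0$ with $\|\nu_{\tau_n}-\nu\|_{TV}\ge\varepsilon$.

Let $b_0,b_1\in C_b(X)$ be $\lambda$-densities with disjoint compact supports. Let $\psi$ be continuous, equal to $0$ on the support of $b_0$ and to $1$ on that of $b_1$. Take $F_n:=0$ and $G_n(x):=\psi(x)\tau_n$. By (2.2), $\lambda^n_y(b_0)q_n(dy)=\nu(dy)$ and $\lambda^n_y(b_1)q_n(dy)=\nu_{\tau_n}(dy)$. Therefore
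$$\int|m(b_1-b_0)|\,\sigma_n(dm)=\|\nu_{\tau_n}-\nu\|_{TV}\ge\varepsilon,$$
while the integral for $\sigma_\infty$ is $0$. So (2.10) fails, and part (b) completes the proof. ∎

## 5 Concluding remarks

Condition (2.10) does not require the observation kernels to converge in total variation. It holds, for example, when $G_n=G_\infty+\tau_n$ for arbitrary vectors $\tau_n$. It also holds for noiseless observations when $G_n$ tends uniformly to the identity, because the posteriors then concentrate near the true state. In that case $Q_n(\cdot|x)$ and $Q_\infty(\cdot|x)$ may be mutually singular for all $n$ and $x$.

Hypothesis C has no counterpart in [12] and is not used in Theorem 2.7(a). Some such condition is needed for convergence with unbounded costs. If $F_n\equiv v_n\to v$ and $c=w$, then
$$V_n(\varphi)=\varphi(w)+\frac{\alpha}{1-\alpha}\,\overline w(v_n),$$
so $V_n\to V_\infty$ exactly when $\overline w(v_n)\to\overline w(v)$.

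Finally, the results above give no rates, for which one needs uniform hypotheses such as those of [7]. They also rely on transition densities. For singular state noise, Theorem 2.9(c) shows that convergence pointwise in $x$ is too weak, and the stronger convergence assumed in [15, Theorem 2.3] remains the relevant sufficient condition.

## References

[1] Z. Artstein, "A variational convergence that yields chattering systems", *Ann. Inst. H. Poincaré Anal. Non Linéaire* **S6** (1989), 49–71.

[2] K.J. Åström, "Optimal control of Markov processes with incomplete state information II", *J. Math. Anal. Appl.* **26** (1969), 403–406.

[3] Á. Backhausz and B. Szegedy, "Action convergence of operators and graphs", *Canad. J. Math.* **74** (2022), 72–121.

[4] D.P. Bertsekas and S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[5] D. Blackwell, "Equivalent comparisons of experiments", *Ann. Math. Statist.* **24** (1953), 265–272.

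[6] L.D. Brown and R. Purves, "Measurable selections of extrema", *Ann. Statist.* **1** (1973), 902–912.

[7] Y.E. Demirci, A.D. Kara and S. Yüksel, "Sensitivity to information channel and model perturbations in partially observable stochastic control", arXiv:2508.10658.

[8] E.A. Feinberg, S. Ishizawa, P.O. Kasyanov and D.N. Kraemer, "Continuity of filters for discrete-time control problems defined by explicit equations", arXiv:2311.12184.

[9] E.A. Feinberg, P.O. Kasyanov and M.Z. Zgurovsky, "Partially observable total-cost Markov decision processes with weakly continuous transition probabilities", *Math. Oper. Res.* **41** (2016), 656–681.

[10] F. Gensbittel, M. Pęski and J. Renault, "Value-based distance between the information structures", arXiv:1908.01008.

[11] H. Hatami, L. Lovász and B. Szegedy, "Limits of locally-globally convergent graph sequences", *Geom. Funct. Anal.* **24** (2014), 269–296.

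[12] O. Hernández-Lerma and R. Romera, "Limiting discounted-cost control of partially observable stochastic systems", Working Paper 99-87, Universidad Carlos III de Madrid, 1999. (All numbering and comments above refer to this version.)

[13] I. Hogeboom-Burr and S. Yüksel, "Continuity properties of value functions in information structures for zero-sum and general games and stochastic teams", arXiv:2109.11035.

[14] A.D. Kara, N. Saldi and S. Yüksel, "Weak Feller property of non-linear filters", *Syst. Control Lett.* **134** (2019), 104512.

[15] A.D. Kara and S. Yüksel, "Robustness to incorrect system models in stochastic control", *SIAM J. Control Optim.* **58** (2020), 1144–1182. (Numbering as in arXiv:1803.06046.)

[16] A.S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

[17] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer-Verlag, New York, 1986.

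[18] M. Schäl, "Estimation and control in discounted stochastic dynamic programming", *Stochastics* **20** (1987), 51–71.

[19] S. Yüksel and T. Linder, "Optimization and convergence of observation channels in stochastic control", *SIAM J. Control Optim.* **50** (2012), 864–887.

[20] "Local-global convergence and optimal control on graphings", preprint, arXiv:2612.17380.
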